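# Derivative-Free Optimization at Half the Cost of Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a convex quadratic in $d$ variables can be minimized from function values when $N$ points are evaluated per iteration. For Gaussian random Hessians and $d\to\infty$, we compute the smallest error that any method can reach with a given budget, and show that cyclic coordinate differences attain it. For large condition number $\kappa$, the optimal number of evaluations is asymptotic to $\frac18 d\sqrt\kappa\log(1/\epsilon)$. This is half the cost of conjugate gradients with finite-difference gradients. With $N=d/m$ the optimal iteration count is asymptotically $(m+1)/2$ times that of conjugate gradients, and increasing $N$ from $d$ to any $o(d^2)$ gains nothing. We also prove that finite-difference conjugate gradients is suboptimal in the worst case over all quadratics: a randomized method has a strictly better rate, although no method gains more than a factor of two.

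## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x)=\tfrac12x^TAx-b^Tx,\tag{1.1}$$

where $A$ is positive definite with condition number $\kappa$ and only values of $F$ are available. The standard approach spends about $d$ evaluations on a finite-difference gradient and passes it to a first-order method. Randomized estimators use $N<d$ directions and take more iterations.

Bollapragada, Karamanli and Wild [1] compare five such estimators, using adaptive sample sizes to control the noise in the evaluations. Their iteration bounds for the randomized estimators are all of order $d/N$ times the bound for finite differences. Their experiments indicate that the best estimator depends on $N$. Bounds that agree up to constants cannot identify the best choice, and they leave open whether some other use of the evaluations is better still. We therefore ask for the exact optimum over all methods with $N$ evaluations per iteration.

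For random Hessians the answer has a simple description. The solution is a series in Krylov vectors, and a gradient method obtains one new term per $d$ evaluations. An optimal derivative-free method behaves as if each new term cost an independent, uniformly distributed fraction of $d$ evaluations.

### 1.1 Literature Review

**Gradient estimation.** Deterministic and randomized differences are compared in [1, 2, 3], and accelerated random search is analyzed in [4]. Wu et al. [5] prove a lower bound of order $d\sqrt\kappa$ for exact values of smooth strongly convex functions in sufficiently large dimension. Dorn et al. [6] give lower bounds for several gradient-free convex classes. These results concern orders of magnitude. To our knowledge, neither the optimal rate nor its dependence on $N$ has been determined.

**Matrix queries.** Nemirovsky [7] established the optimality of Chebyshev-type methods with matrix–vector products. Gaussian conditioning was used for randomized lower bounds in [8]. Kacham and Woodruff [9] bound the number of rounds of linear measurements needed for matrix recovery. Exact optimality among first-order methods on random instances appears in [10]. Our lower bound allows arbitrary adaptive scalar measurements and is exact at every budget.

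**Partial updates.** For matrices with special sparsity patterns, a gain by a factor of two from partial updates is classical [11, 12]. Rossetti, Nazer and Reeves [13] analyze cyclic and random partial updates in message passing on Gaussian matrices and observe gains over full updates. Our worst-case analysis uses an inversion formula from free probability, due to Haagerup and Lehner (see [14]), and Haar conditioning as in [15].

### 1.2 Contributions

1. For Gaussian Hessians, we find the optimal error over all randomized methods at every budget (Theorem 3.3).
2. We deduce the exact iteration complexity for every $N=o(d^2)$ (Theorem 3.5). A cyclic block heavy-ball method attains the optimal rate for $N=d/m$ (Corollary 3.6).
3. In the worst case over all quadratics with large $\kappa$, the optimal rate per evaluation is between $1.05$ and $2$ times that of finite-difference conjugate gradients (Theorem 3.7). The improvement persists under the noise assumptions of [1] (Corollary 3.8).

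### 1.3 Notation

Limits are taken as $d\to\infty$ with $\kappa>1$ fixed, unless stated otherwise. We put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau=\tfrac1d\operatorname{tr},\qquad x^*=A^{-1}b.$$

We write $X\approx Y$ if $X-Y\to0$ in probability, in the Euclidean norm for vectors and the trace norm for matrices. Constants $c,C$ do not depend on $d$.

### 1.4 Organization of the Paper

Section 2 describes the model and the algorithms. Section 3 contains the convergence and complexity results, and Section 4 discusses their limits. Technical proofs are in Appendix A.

## 2 Algorithmic Framework

Given bounds on the spectrum of $A$ with ratio $\kappa$, we rescale $x$ so that

$$A=(\rho+\rho^{-1})I-H,\qquad \|H\|\le2.$$

Let $\mathcal Q_\kappa$ be the class of these problems with $F(0)-F(x^*)\le1$. Our exact results concern the following random instance.

**Assumption 1.** The vector $b$ is a known unit vector, and $A=(\rho+\rho^{-1})I-G$. The matrix $G$ is symmetric, with independent centered Gaussian entries on and above the diagonal, of variance $2/d$ and $1/d$ respectively.

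The spectrum of $G$ converges to the semicircle law, its extreme eigenvalues converge to $\pm2$, and $P(\|G\|>3)\le e^{-cd}$ for large $d$ [16]. Hence the condition number of $A$ tends to $\kappa$. An unknown $b$ can be found with $2d$ evaluations, which does not affect any rate below.

A *method with $N$ points per iteration* chooses $N$ points from all earlier values and its own random bits, and then observes $F$ at those points. Its final output is an arbitrary measurable function of this information.

### 2.1 Measurements and the Running Estimate

Under Assumption 1, $G$ is a standard Gaussian vector for the inner product $\langle B,B'\rangle=\frac d2\operatorname{tr}(BB')$. A value $F(x)$ is equivalent to the linear measurement $x^TGx$. Our lower bounds allow arbitrary linear measurements of $G$.

Orthonormalize the measurements in order, replacing a redundant one by a function value that is not redundant. This gives orthonormal symmetric matrices $B_1,B_2,\dots$ and observations $\xi_i=\langle B_i,G\rangle$. Let $\mathcal F_n$ be generated by the random bits and $\xi_1,\dots,\xi_n$.

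The matrix $B_i$ is $\mathcal F_{i-1}$-measurable, $\|B_i\|_F^2=2/d$, and $\xi_i$ is standard normal given $\mathcal F_{i-1}$. Given $\mathcal F_n$, the matrix $G$ is Gaussian with mean $G_n=\sum_{i\le n}\xi_iB_i$, and the covariance of $Gv$ is

$$C_n(v)=\frac{\|v\|^2I+vv^T}{d}-\sum_{i\le n}B_ivv^TB_i\succeq0.\tag{2.1}$$

To any method we attach the martingale

$$y_0=b,\qquad y_i=y_{i-1}+\rho\,\xi_iB_iy_{i-1}.\tag{2.2}$$

We will show that $\rho y_n$ is the best estimate of $x^*$, however the measurements were chosen.

### 2.2 The Complete Algorithms

**Algorithm 1 (Gaussian Hessians).** At iteration $k=1,2,\dots$:

1. Set $x=\rho y_{(k-1)N}$ and $\nu=1/d$.
2. Evaluate $F$ at $x$ and at $x+\nu e_j$ for the next $\min\{N-1,d\}$ coordinates $j$ in cyclic order. Choose any remaining points arbitrarily.
3. Update (2.2) and report $\rho y_{kN}$.

The second algorithm applies to any $H$ with $\|H\|\le2$. For complex $|u|<1$, define

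$$\Phi(u)=\big((1+u^2)I-uH\big)^{-1},\qquad r(u)=\tau\Phi(u),\qquad \delta_H(u)=1-\frac{|r(u)|^2}{\tau(\Phi(u)^*\Phi(u))}.$$

Fix an integer $m\ge1$, a radius $R>1$, and $\omega=e^{2\pi i/m}$. Adding dummy variables, we may assume that $m$ divides $d$.

**Condition 1.** The function $w$ is analytic on $|z|<R$, has real Taylor coefficients, and satisfies $\sup|w|<1$. Moreover $w(0)=0$, $w(1)=\rho$, and $w(\omega^k)=0$ for $0<k<m$. For some $\eta>0$, its boundary values satisfy

$$\sum_{k=0}^{m-1}\delta_H\big(w(\omega^kz)\big)\le1-\eta\quad\text{for almost every }|z|=R.$$

Define real coefficients $g_l,h_l$ by

$$g(z)=w\,r(w)=\sum_{l\ge1}g_lz^l,\qquad h(z)=(1+w^2)r(w)-1=\sum_{l\ge1}h_lz^l.$$

**Algorithm 2 (one cycle of length $J$).**

1. Move the origin to the current point and compute $b=-\nabla F(0)$.
2. Split a Haar-random orthonormal basis into $m$ equal blocks, with projections $P_0,\dots,P_{m-1}$, indexed modulo $m$.
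3. For $n=0,\dots,J$, compute
$$s_n=P_n\Big(\mathbf 1_{n<m}\,b+m\sum_{l=1}^n(g_lH-h_lI)s_{n-l}\Big).\tag{2.3}$$
4. Return $x^+=g(1)\sum_{n\le J}s_n$.

Since $Hv=(\rho+\rho^{-1})v-b-\nabla F(v)$, each step of (2.3) needs $d/m$ directional derivatives at one point. Forward differences with radius $\nu=1/d$ change the output by $o(1)$, so we treat these derivatives as exact. The proof of Theorem 3.7 explains how the coefficients are obtained.

## 3 Theoretical Results

### 3.1 Convergence Analysis

The quantity that governs the error is $q_n=\operatorname{tr}C_n(y_n)$, the remaining uncertainty about $Gy_n$.

**Lemma 3.1.** *Suppose Assumption 1 holds. For any adaptive measurements and deterministic indices $l\le p\le n=o(d^2)$, the following hold.*

*(a) For large $d$ we have $\mathbb E\|y_n\|^2\le C$, and every $\mathcal F_l$-measurable matrix $V$ satisfies*
$$\mathbb E\big[\|V(y_n-y_l)\|^2\mid\mathcal F_l\big]\le C\|V\|_F^2\|y_l\|^2/d.$$

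*(b)* $\rho^2q_n\approx1-(1-\rho^2)\|y_n\|^2$.

*(c)* $\|\nabla F(\rho y_n)\|\le2\sqrt{q_n}+o_P(1)$.

*(d) If $B_1,\dots,B_p$ are $\mathcal F_l$-measurable, then*
$$C_p(y_n)\approx C_p(y_l)+\frac{\|y_n\|^2-\|y_l\|^2}{d}\,I.$$

*Proof.* See Appendix A.1. ∎

**Lemma 3.2.** *In the setting of Lemma 3.1,*
$$\|\rho y_n-x^*\|^2\approx\frac{\rho^4}{1-\rho^2}\,q_n,$$
*and every $\mathcal F_n$-measurable $x$ satisfies $\|x-x^*\|^2\ge\frac{\rho^4}{1-\rho^2}q_n-o_P(1)$.*

*Proof.* For the analysis only, continue with $J$ more rounds of $d$ measurements. A round that starts at index $l$ reveals $Gy_l$, so $C_{l+d}(y_l)=0$. Parts (d) and (b) of Lemma 3.1 give

$$q_{l+d}\approx\|y_{l+d}\|^2-\|y_l\|^2\approx\frac{\rho^2}{1-\rho^2}(q_l-q_{l+d}).$$

Thus $q_{l+d}\approx\rho^2q_l$. With $n'=n+Jd$, parts (b) and (c) yield $\|\rho y_{n'}-x^*\|\le C\rho^J+o_P(1)$.

By part (a), the increment $y_{n'}-y_n$ is asymptotically orthogonal to every $\mathcal F_n$-measurable unit vector. Taking the direction of $y_n$ gives

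$$\rho^2\|y_{n'}-y_n\|^2\approx\rho^2\big(\|y_{n'}\|^2-\|y_n\|^2\big)\approx\frac{\rho^4}{1-\rho^2}(1-\rho^{2J})q_n.$$

Taking the direction of $x-\rho y_n$ gives $\|x-\rho y_{n'}\|^2\ge\rho^2\|y_{n'}-y_n\|^2-o_P(1)$. Both claims follow because $J$ is arbitrary. ∎

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define delays $D_j=\alpha\lceil U_j/\alpha\rceil$ for $0<\alpha\le1$, and $D_j=U_j$ for $\alpha=0$. Set

$$T(t)=\min\{j\ge0:D_1+\dots+D_j>t\},\qquad \mathcal E_\alpha(t)=\frac{\rho^2}{1-\rho^2}\,\mathbb E\rho^{2T(t)}.$$

Then $\mathcal E_\alpha(t)=\rho^2/(1-\rho^2)$ for $t<0$, and

$$\mathcal E_\alpha(t)=\rho^2\,\mathbb E\,\mathcal E_\alpha(t-D_1)\qquad(t\ge0).\tag{3.1}$$

**Theorem 3.3 (Exact optimal error).** *Suppose Assumption 1 holds.*

*(a) Let $N=o(d^2)$ and $\min\{N/d,1\}\to\alpha>0$, and fix $k$. After $k$ iterations, the output $x$ of every method with $N$ points per iteration satisfies*
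$$\|x-x^*\|^2\ge\mathcal E_\alpha(\alpha k)-o_P(1).$$
*The squared error of Algorithm 1 converges in probability to $\mathcal E_\alpha(\alpha k)$.*

*(b) Fix $t>0$. After at most $td$ fully adaptive evaluations, every method satisfies $\|x-x^*\|^2\ge\mathcal E_0(t)-o_P(1)$. Within this budget, the limiting squared error of Algorithm 1 with $N=\lceil d/m\rceil$ tends to $\mathcal E_0(t)$ as $m\to\infty$.*

*Proof.* Put $Y_k=\|y_{kN}\|^2$ and $E_k=\rho^4q_{kN}/(1-\rho^2)$. For $k<0$, put $Y_k=0$ and $E_k=\rho^2/(1-\rho^2)$. Lemma 3.1(b) gives, for every fixed integer $k$,

$$E_k\approx\frac{\rho^2}{1-\rho^2}-\rho^2Y_k.\tag{3.2}$$

Let $\pi_i=P(D_1=\alpha i)$. This is the limiting fraction of the indices $1,\dots,d$ that lie in $((i-1)N,iN]$.

*Lower bound in (a).* Let $n=kN$. For $1\le i\le k$, take $l=(k-i)N$ and $p=l+N$. The measurements of an iteration are chosen before it starts, so Lemma 3.1(d) applies. Up to an error of trace norm $o_P(1)$,

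$$C_p(y_n)\succeq\frac{Y_k-Y_{k-i}}d\,I.$$

For $i>k$ the same holds with $p=0$. In both cases, (2.1) shows that $C_n(y_n)$ differs from $C_p(y_n)$ by a matrix of rank at most $(i-1)N$.

List the eigenvalues of $C_n(y_n)$ in increasing order. By interlacing, those with index above $(i-1)N$ are at least $(Y_k-Y_{k-i})/d$, apart from errors whose sum is $o_P(1)$. Here we use that the $\ell_1$ change of the ordered eigenvalues is at most the trace norm of the perturbation. Summing over the boundedly many groups of indices gives

$$q_{kN}\ge\sum_{i\ge1}\pi_i(Y_k-Y_{k-i})-o_P(1).\tag{3.3}$$

By (3.2), this is equivalent to

$$E_k\ge\rho^2\sum_{i\ge1}\pi_iE_{k-i}-o_P(1).\tag{3.4}$$

Induction with (3.1) gives $E_k\ge\mathcal E_\alpha(\alpha k)-o_P(1)$, and Lemma 3.2 applies.

*Upper bound in (a).* Suppose Algorithm 1 last visited coordinate $j$ at iteration $k-i+1$, and take $l,p$ as above. That iteration revealed $\rho e_j^TGy_l+\nu G_{jj}/2$. Hence

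$$e_j^TC_p(y_l)e_j\le\frac{\nu^2}{2\rho^2d}.$$

These coordinates form a fraction $\pi_i+o(1)$ of all coordinates. Since $C_n(y_n)\preceq C_p(y_n)$, Lemma 3.1(d) bounds their contribution to $q_n$ by $\pi_i(Y_k-Y_{k-i})+o_P(1)$. For coordinates never visited, use $C_n(y_n)\preceq C_0(y_n)$. Thus (3.3) and (3.4) hold with asymptotic equality.

*Part (b).* Group the evaluations into blocks of size $N=\lceil d/m\rceil$. Adaptation may now occur within a block, so we apply Lemma 3.1(d) with $p=l$. The rank bound becomes $iN$, and (3.4) becomes

$$E_k\ge\frac{\rho^2}m\sum_{i=0}^{m-1}E_{k-i}-o_P(1).$$

Since $\rho^2/m<1$, induction bounds $E_k$ below by the solution of (3.1) at $k/m$ with delays $\lfloor mU_j\rfloor/m$. Take $k=\lceil tm\rceil$. For the upper bound, use part (a) with $k=\lfloor tm\rfloor-1$.

Rounding changes each delay by at most $1/m$, and almost surely no sum $U_1+\dots+U_j$ equals $t$. Both bounds therefore converge to $\mathcal E_0(t)$ as $m\to\infty$. ∎

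**Remark 1.** Each improvement of the estimate adds the same uncertainty in every direction, while one evaluation removes uncertainty in only one direction. The cyclic order is optimal because it always measures where the most uncertainty has accumulated.

For arbitrary Hessians we use the following lemma.

**Lemma 3.4.** *Let $\|H\|\le2$.*

*(a) For $|u|<1$, we have $\delta_H(u)\le4|u|^2/(1+|u|^2)^2$.*

*(b) Under Condition 1, for every fixed $J\ge1$, Algorithm 2 satisfies*
$$\mathbb E\|x^+-x^*\|^2\le(C+o(1))R^{-2J}\|b\|^2.$$
*The constant $C$ depends only on $w,m,R,\eta$, and the $o(1)$ term is uniform in $H$ and $b$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Complexity Analysis

We call $x$ an $\epsilon$-accurate solution if $F(x)-F(x^*)\le\epsilon$, and we require success with probability at least $1/2$.

#### 3.2.1 Iteration Complexity

Let $\gamma_\alpha>0$ solve $\mathbb Ee^{\gamma_\alpha D_1}=\rho^{-2}$. In particular, $\gamma_1=\log\rho^{-2}$ is the classical conjugate gradient rate.

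**Theorem 3.5 (Iteration complexity).** *Suppose Assumption 1 holds, $N=o(d^2)$, and $\min\{N/d,1\}\to\alpha\in[0,1]$. As $d\to\infty$ and then $\epsilon\to0$, the least number of iterations in which any method finds an $\epsilon$-accurate solution is*

$$(1+o(1))\,\frac d{\min\{N,d\}}\cdot\frac{\log(1/\epsilon)}{\gamma_\alpha}.$$

*Proof.* The martingale $\rho^{2j}e^{\gamma_\alpha(D_1+\dots+D_j)}$ is bounded up to time $T(t)$, when the sum of the delays lies in $(t,t+2]$. Optional stopping gives

$$e^{-\gamma_\alpha(t+2)}\le\mathbb E\rho^{2T(t)}\le e^{-\gamma_\alpha t}.$$

With probability tending to one, $F(x)-F(x^*)$ and $\|x-x^*\|^2$ agree up to constant factors. Now apply Theorem 3.3. For the upper bound when $\alpha=0$, spread each block of $\lceil d/m\rceil$ evaluations over $(1+o(1))d/(mN)$ iterations. ∎

**Table 3.1.** Optimal rates. The last column is the limit as $\kappa\to\infty$, in units of $\frac14\sqrt\kappa\log(1/\epsilon)$.

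| Points per iteration | Equation for the rate $\gamma$ | Iterations |
|---|---|---|
| $N=o(d)$ | $(e^\gamma-1)/\gamma=\rho^{-2}$ | $d/(2N)$ |
| $N\sim d/m$ | $\frac1m\sum_{l=1}^me^{\gamma l/m}=\rho^{-2}$ | $(m+1)/2$ |
| $d\le N=o(d^2)$ | $e^\gamma=\rho^{-2}$ | $1$ |

The restriction $N=o(d^2)$ is necessary in order of magnitude, since $(d+1)(d+2)/2$ values determine $F$ in one iteration.

The optimal rate does not require the orthogonalization in Algorithm 1.

**Corollary 3.6 (An explicit optimal method).** *Suppose Assumption 1 holds. Take the projections of Algorithm 2, set $x_n=0$ for $n\le0$, and iterate*

$$x_{n+1}=x_n+P_n\Big(-\rho\nabla F(x_n)+\frac{\rho^2}m(x_n-x_{n-m})\Big).\tag{3.5}$$

*For every $0<\gamma<\gamma_{1/m}$ and fixed $n$, we have $\mathbb E[\|x_n-x^*\|^2\mid G]\le C_\gamma e^{-\gamma n/m}+o_P(1)$.*

*Proof.* The coefficients of $(1-u\lambda+u^2)^{-1}$ in powers of $u$ are the orthonormal polynomials of the semicircle law. Hence $r(u)\to1$ and $\delta_H(u)\to|u|^2$ locally uniformly, for $H=G/\max\{1,\|G\|/2\}$. Take

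$$w(z)=\frac\rho m(z+\dots+z^m),\qquad R^2=e^{\gamma/m}.\tag{3.6}$$

On $|z|=R$, discrete Parseval gives

$$\sum_k|w(\omega^kz)|^2=\frac{\rho^2}m\sum_{l=1}^me^{\gamma l/m}<1.$$

So Condition 1 holds with probability tending to one. Replacing $H$ by $G$, and $g,h$ by their limits $w,w^2$, changes a fixed number of steps by $o_P(1)$. Recursion (2.3) becomes

$$s_n=P_n\Big(\mathbf 1_{n<m}b+\rho G\sum_{l=1}^ms_{n-l}\Big)-\frac{\rho^2}m\big((m-1)s_{n-m}+s_{n-2m}\big),$$

with $s_n=0$ for $n<0$. Summing over the nonnegative indices $n,n-m,n-2m,\dots$ gives (3.5) for $x_n=\rho\sum_{i<n}s_i$. Lemma 3.4(b) completes the proof. ∎

**Remark 2.** For $m=1$, (3.5) is the heavy-ball method [17]. With $N=d/m$ directions it keeps the same step size and multiplies the momentum by $N/d$. As $m\to\infty$ it becomes successive over-relaxation with Young's parameter $1+\rho^2$ [11].

We next consider the worst case. Let $W(d,\epsilon)$ be the least number of evaluations that suffices for a randomized method on all of $\mathcal Q_\kappa$. Define $\gamma^\star$ by

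$$\frac1{\gamma^\star}=\limsup_{\epsilon\to0}\limsup_{d\to\infty}\frac{W(d,\epsilon)}{d\log(1/\epsilon)}.$$

Finite-difference conjugate gradients has rate $\gamma_1$. By Theorem 3.5, no method built on full finite-difference gradients has a better one.

**Theorem 3.7 (Worst-case complexity).**

*(a) For every $\kappa>1$, we have $\gamma^\star\le\gamma_0\le2\gamma_1$.*

*(b) For all sufficiently large $\kappa$, we have $\gamma^\star\ge1.05\,\gamma_1$.*

*(c) As $\kappa\to1$, the optimal contraction per $d$ evaluations is $e^{-\gamma^\star}=\Theta\big(\rho^2/\log(1/\rho)\big)$, compared with $\rho^2$ for conjugate gradients.*

*Proof.* For $\kappa'<\kappa$, a rescaled Gaussian instance with parameter $\kappa'$ lies in $\mathcal Q_\kappa$ with probability tending to one. Theorem 3.5 with $N=1$ and $\kappa'\uparrow\kappa$ gives $\gamma^\star\le\gamma_0$. Jensen's inequality gives $e^{\gamma_0/2}\le\rho^{-2}$. This proves (a).

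Suppose that one function $w$ satisfies Condition 1 for all $\|H\|\le2$, with a common $\eta$. We claim that

$$\gamma^\star\ge2m\log R.\tag{3.7}$$

Fix $J$. The coefficients $g_l,h_l$ with $l\le J$ are polynomials in the moments $\tau(H^j)$. The factor $g(1)=\tau(A^{-1})$ is a uniform limit of such polynomials. Thus finitely many moments, known to a fixed accuracy, suffice to run a cycle with an extra error of at most $R^{-J}\|b\|$. For a uniformly random unit vector $v$ we have $v^TH^jv\approx\tau(H^j)$. The moments therefore have a one-time cost of $O_J(d)$ evaluations.

Now repeat Algorithm 2 with independent bases. Each cycle costs $(J+1)d/m+d+O_J(1)$ evaluations. It multiplies the mean squared error by at most $C'R^{-2J}$, with $C'$ independent of $J$. Apply Markov's inequality, let $\epsilon\to0$, and then let $J\to\infty$. This proves (3.7).

For large $\kappa$, Appendix A.3 constructs such a $w$ with $2m\log R=1.05\gamma_1$, which proves (b).

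For (c), use (3.6) and $\delta_H(u)\le4|u|^2$. With $m$ large, (3.7) yields every rate $\gamma$ with $(e^\gamma-1)/\gamma<\rho^{-2}/4$. Combining this with $\gamma^\star\le\gamma_0$ proves the claim. ∎

#### 3.2.2 Sample Complexity

In [1], $F=\mathbb Ef(\cdot,\zeta)$ is observed through sample averages with common random numbers. The sample gradients have a common Lipschitz constant and satisfy

$$\mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^2\le\beta_1\|\nabla F(x)\|^2+\beta_2.$$

Exact evaluation is a special case, so our lower bounds on iterations and points hold for every sample-size rule. The worst-case improvements also carry over.

**Corollary 3.8 (Sample complexity).** *Let $F\in\mathcal Q_\kappa$ satisfy these assumptions with known constants. Every rate below the bound (3.7) is attained, counted in evaluation points, with*
$$O\big(d(1+\beta_1)\log(1/\epsilon)+d\beta_2/\epsilon\big)$$
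*evaluations of $f$. The implied constant depends on $\kappa$, $w$ and the rate.*

*Proof.* Batches of size $C(1+\beta_1+\beta_2)$ give the required moments with probability $0.9$. Suppose cycle $j$ starts with mean squared error at most $\Delta_j=\Delta_0(4C'R^{-2J})^j$. At each step, use a fresh batch of size $C''(1+\beta_1+\beta_2/\Delta_j)$ and a sufficiently small radius $\nu$.

The cycle is a linear recursion of fixed length with bounded coefficients. Induction over its steps shows that all query points have $\mathbb E\|\nabla F\|^2=O(\Delta_j)$. It also shows that sampling changes the output by $O(\Delta_j/C'')$ in mean square. For large $C''$, the cycle therefore ends with mean squared error at most $\Delta_{j+1}$. Choose $J$ large, run until $\Delta_j\le c\epsilon$, apply Markov's inequality, and sum the batch sizes. ∎

## 4 Final Remarks

On Gaussian quadratics, cyclic coordinate differences are optimal among all methods, and smaller blocks use fewer evaluations. For ill-conditioned problems, a gradient is worth $d/2$ function values.

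The results are asymptotic in the dimension, assume exact arithmetic, and concern quadratic objectives. We have not determined the worst-case constant: Theorem 3.7 places the gain between $1.05$ and $2$ for large $\kappa$. Closing this gap may require lower bounds for non-Gaussian spectra. It is also open whether a comparable gain is possible for general smooth strongly convex functions.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.1

Put $M=\sum_{i\le n}B_i^2$. The inequality in (2.1) is Bessel's inequality, so it holds pathwise for all $v$. It implies

$$M\preceq(1+1/d)I,\qquad\sum_{i\le n}\|VB_iv\|^2\le\frac2d\|V\|_F^2\|v\|^2.\tag{A.1}$$

**(a)** Orthogonality of martingale increments and conditional Jensen's inequality give

$$\mathbb E[\|V(y_n-y_l)\|^2\mid\mathcal F_l]=\rho^2\sum_{l<i\le n}\mathbb E[\|VB_iy_{i-1}\|^2\mid\mathcal F_l]\le\rho^2\sum_{l<i\le n}\mathbb E[\|VB_iy_n\|^2\mid\mathcal F_l].$$

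Taking $V=I$ and using (A.1), we obtain

$$\mathbb E[\|y_n\|^2\mid\mathcal F_l]\le\frac{\|y_l\|^2}{1-\rho^2(1+1/d)}.$$

The second inequality in (A.1) now proves (a).

For the remaining parts, set

$$S=\sum_{i\le n}\|B_iy_{i-1}\|^2,\qquad \Xi=\sum_{i\le n}\|B_i(y_n-y_{i-1})\|^2,\qquad \bar y=\max_{i\le n}\|y_i\|.$$

By (a) and Doob's inequality, $S$ and $\bar y$ are bounded in probability, and $\mathbb E\,\Xi\le Cn/d^2\to0$. We use the fact that a martingale started at zero tends to zero in probability if its predictable quadratic variation does.

**(b)** Expanding (2.2) gives

$$\|y_n\|^2=1+\rho^2S+2\rho\sum_i\xi_i\,y_{i-1}^TB_iy_{i-1}+\rho^2\sum_i(\xi_i^2-1)\|B_iy_{i-1}\|^2.$$

The last sum has predictable quadratic variation at most $4\bar y^2S/d$. For the other sum, write

$$y_{i-1}^TB_iy_{i-1}=y_n^TB_iy_n-(y_n+y_{i-1})^TB_i(y_n-y_{i-1}).$$

By (A.1), its predictable quadratic variation is at most $4\bar y^4/d+8\bar y^2\Xi$. Hence $\|y_n\|^2\approx1+\rho^2S$. Since $\Xi\approx0$, we also have $q_n\approx\|y_n\|^2-S$. Eliminating $S$ proves (b).

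**(c)** The product rule gives

$$G_ny_n=\frac{y_n-b}\rho+\rho\sum_i\xi_iG_{i-1}B_iy_{i-1}+\rho\sum_i\xi_i^2B_i^2y_{i-1}.\tag{A.2}$$

In the last sum we may replace $\xi_i^2$ by $1$, because the difference has predictable quadratic variation at most $4S/d$. We may then replace $y_{i-1}$ by $y_n$, with squared error at most $\|M\|\Xi$. That sum is therefore $My_n+o_P(1)$.

For the first sum, apply conditional Jensen's inequality with $G_{i-1}=\mathbb E[G_n\mid\mathcal F_{i-1}]$, and then with $G_n=\mathbb E[G\mid\mathcal F_n]$. Together with (A.1), this gives

$$\mathbb E\sum_i\|G_{i-1}B_iy_{i-1}\|^2\le\mathbb E\sum_i\|G_nB_iy_{i-1}\|^2\le\frac4d\,\mathbb E\big[\|G_n\|_F^2\|y_n\|^2\big]+2\,\mathbb E\big[\|G\|^2\Xi\big].$$

Outside an event of probability $e^{-cd}$, we have $\|G\|\le3$ and $\|G_n\|_F^2=\frac2d\sum_i\xi_i^2\le4(n+d)/d$. The contribution there is $O((n+d)/d^2)$. For each fixed even $j$, (2.2) and $\|B_i\|^2\le2/d$ give $\mathbb E\|y_i\|^j\le(1+C_j/d)^n=e^{o(d)}$. By Hölder's inequality, the exceptional event contributes $o(1)$. So the first sum in (A.2) is negligible.

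It follows that

$$\nabla F(\rho y_n)\approx\rho^2(I-M)y_n-\rho(G-G_n)y_n.$$

We have $q_n=y_n^T((1+1/d)I-M)y_n$, so (A.1) gives $\|(I-M)y_n\|^2\le q_n+o_P(1)$. Given $\mathcal F_n$, the vector $(G-G_n)y_n$ is centered Gaussian. Its covariance has trace $q_n$ and norm at most $2\|y_n\|^2/d$, so its squared norm is $q_n+o_P(1)$. This proves (c).

**(d)** Part (a) gives $\mathbb E\sum_{i\le p}\|B_i(y_n-y_l)\|^2\le Cp/d^2$. By Cauchy–Schwarz and (A.1),

$$\sum_{i\le p}B_iy_ny_n^TB_i\approx\sum_{i\le p}B_iy_ly_l^TB_i.$$

The terms $vv^T/d$ in (2.1) have trace norm $O_P(1/d)$, and (d) follows. ∎

### A.2 Proof of Lemma 3.4

**(a)** The case $u=0$ is immediate. Otherwise write $u=|u|e^{i\varphi}$ and $k=2|u|/(1+|u|^2)$. Direct expansion gives, for real $\lambda$,

$$k^2|u+u^{-1}-\lambda|^2=(\lambda-2k\cos\varphi)^2+(1-k^2)(4-\lambda^2).$$

For a suitable complex $c$, the eigenvalues of $I-c\Phi(u)$ are $(2k\cos\varphi-\lambda)/(u+u^{-1}-\lambda)$, where $\lambda$ ranges over the eigenvalues of $H$. They have modulus at most $k$. Since $\delta_H(u)=\min_c\tau|I-c\Phi(u)|^2$, we obtain $\delta_H(u)\le k^2$.

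**(b)** By part (a), $r$ is bounded away from zero on the range of $w$, uniformly in $H$. Define

$$Z_k=\frac{\Phi(w(\omega^kz))}{r(w(\omega^kz))}-I,\qquad U=\sum_j\omega^jP_j,\qquad X_k=U^{-k}Z_kU^k.$$

The matrices $Z_k$ are uniformly bounded and traceless, and they vanish at $z=0$. With $\delta_k=\delta_H(w(\omega^kz))$, they satisfy $\tau(Z_k^*Z_k)=\delta_k/(1-\delta_k)$.

*Step 1: the generating function.* Extend (2.3) to all $n$. Put $s(z)=\sum_ns_nz^n$ and $\beta(z)=\sum_{n<m}z^nP_nb$. We have

$$s(\omega z)=Us(z),\qquad P_n=\frac1m\sum_k\omega^{kn}U^{-k},\qquad g(z)H-h(z)I=I-(I+Z_0)^{-1}.$$

Hence (2.3) is the formal identity

$$s=\beta+\sum_k\big(I-(I+X_k)^{-1}\big)s.$$

Call $X_{k_1}\cdots X_{k_j}$ a *word* if adjacent indices differ. Let $\Sigma$ be the sum of all words, including the empty one, and let $\Sigma_k$ be the sum of those beginning with $X_k$. Then $\Sigma_k=X_k(\Sigma-\Sigma_k)$, so $\Sigma_k=(I-(I+X_k)^{-1})\Sigma$. Since $\Sigma=I+\sum_k\Sigma_k$, we conclude that $s=\Sigma\beta$.

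Let $s^J$ be the part of $\Sigma\beta$ coming from words of length at most $J$. It is bounded and analytic on $|z|<R$, and it agrees with $s$ through order $J$. At $z=1$ we have $\beta=b$ and $X_k=0$ for $k\ne0$. Thus $g(1)s^J(1)=\rho\Phi(\rho)b=x^*$. Cauchy–Schwarz and Parseval's identity give

$$\|x^+-x^*\|^2\le g(1)^2\,\frac{R^{-2J}}{R^2-1}\cdot\frac1{2\pi}\int_{-\pi}^\pi\|s^J(Re^{i\theta})\|^2d\theta.\tag{A.3}$$

*Step 2: alternating products.* Let $v,v'$ be bounded deterministic vectors and $V_1,\dots,V_j$ bounded deterministic traceless matrices. If none of $a_0,\dots,a_j$ is divisible by $m$, we claim that

$$v^*U^{a_0}V_1U^{a_1}\cdots V_jU^{a_j}v'\approx0.\tag{A.4}$$

Write $U=O\Lambda O^T$ with $O$ Haar orthogonal and $\Lambda$ diagonal. Each $\Lambda^{a_i}$ is traceless. Apply the factors from right to left, revealing $O$ or $O^T$ only on the real and imaginary parts of the current vector. Given what has been revealed, $O$ is a Haar isometry between the complements of two subspaces of bounded dimension.

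Suppose the current vector is asymptotically orthogonal to the revealed subspace on its side, as it is initially. Up to $o_P(1)$, its image $p_1+ip_2$ is then uniformly rotated in a subspace of bounded codimension. For bounded $V$ and any previously determined bounded vector $a$, concentration on the sphere gives

$$a^TVp_l\approx0,\qquad p_l^TVp_{l'}\approx\tau(V)\,p_l^Tp_{l'}.$$

The next factor is traceless, so the next vector is again asymptotically orthogonal to the revealed subspace. By induction, the final image is asymptotically orthogonal to $v$. This proves (A.4). The convergence is uniform because the bounded sequences were arbitrary, and it holds in mean by boundedness.

*Step 3: summing the words.* Apply the words that do not end in $X_0$ to a bounded deterministic vector $v$. The resulting vectors are asymptotically orthogonal, with squared norms

$$\|v\|^2\prod_i\frac{\delta_{k_i}}{1-\delta_{k_i}}+o_P(1).$$

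Indeed, (A.4) applies directly to the inner product if the first letters differ or exactly one word is empty. In the latter case a leading $Z_0$ is absorbed into the test vector. If both words begin with $X_k$, split $Z_k^*Z_k$ into its scalar and traceless parts. The traceless part is negligible by (A.4), and the scalar part shortens both words.

Expanding $\delta/(1-\delta)=\delta+\delta^2+\cdots$ shows that the sum of these products over all words is

$$\sum_{j\ge0}\Big(\sum_k\delta_k\Big)^j\le\frac1\eta.$$

Words ending in $X_0$ are handled by replacing $v$ with $Z_0v$. Finally, $\beta(z)$ is a bounded linear combination of the vectors $U^{-k}b$, and conjugation by $U^k$ only relabels the letters. Hence $\mathbb E\|s^J(z)\|^2\le(C+o(1))\|b\|^2$ almost everywhere on $|z|=R$, with $C$ independent of $J$. Substitution in (A.3) completes the proof. ∎

### A.3 The Function $w$ in Theorem 3.7(b)

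Define

$$\chi(x)=\Big(1+\frac{x^2}6\Big)\Big(\frac{\sin(x/2)}{x/2}\Big)^4,\qquad \Omega=\frac{\sqrt\chi}{1+\sqrt{1-\chi}}.$$

With $\sigma=4\sin^2(x/2)$, we have $\sum_k(x+2\pi k)^{-2}=1/\sigma$. Differentiating twice gives $\sum_k(x+2\pi k)^{-4}=(1-\sigma/6)/\sigma^2$. Therefore

$$\sum_{k\in\mathbb Z}\chi(x+2\pi k)=1,\qquad\frac{4\Omega^2}{(1+\Omega^2)^2}=\chi.\tag{A.5}$$

The second factor of $\chi$ is the characteristic function of a sum of four symmetric uniform variables. The sixth-order Taylor lower bound for the cosine shows that this factor is at least $1-x^2/6+x^4/80-17x^6/30240$. Hence

$$\chi(x)\ge1-\frac{11x^4}{720}+\frac{x^6(276-17x^2)}{181440}.$$

Since $11/720<1/64$, it follows that $\sqrt{1-\chi(x)}\le\min\{1,x^2/8\}$ for all $x$. We use the integrals

$$\int_0^\infty\frac{\log|\sin x/x|}{x^2}dx=-\frac\pi2,\quad\int_0^\infty\frac{\log(1+x^2)}{x^2}dx=\pi,\quad\int_0^\infty\frac{\log(1+\min\{1,x^2\})}{x^2}dx=\frac\pi2.$$

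The first follows from the Poisson formula for $\log|(1-e^{-s})/s|$ as $s\downarrow0$, and the others from integration by parts. They give

$$\mathcal I:=\frac1\pi\int_0^\infty\frac{-\log\Omega(x)^2}{x^2}dx\le1-\frac1{\sqrt6}+\frac1{\sqrt8}<0.946.$$

By dominated convergence,

$$\mathcal I_m:=\frac1\pi\int_0^{m\pi}\frac{-\log\Omega(x)^2}{4m^2\sin^2(x/2m)}dx\longrightarrow\mathcal I.$$

Fix $m$ with $\mathcal I_m+1/m<0.95$.

Let $\Psi$ be the outer function on the unit disc with $\Psi(0)>0$ and $|\Psi(e^{i\theta})|=\Omega(m\theta)$ for $|\theta|\le\pi$. It has real coefficients and satisfies $|\Psi|\le1$. Put $\gamma=1.05\gamma_1$, $\ell=\gamma/(2m)$ and $a=1/R=e^{-\ell}$. The Poisson formula gives

$$-\log\Psi(a)^2\le2m\sinh(\ell)\,\mathcal I_m.$$

The Blaschke product

$$\Theta(z)=\frac{z^m-a^m}{1-a^mz^m}\cdot\frac{1-az}{z-a}$$

vanishes at $a\omega^k$ for $0<k<m$. It satisfies $\Theta(a)=m\sinh\ell/\sinh(m\ell)=1-O(\gamma^2)$. Thus $w_0(z)=az\,\Theta(az)\Psi(az)$ has all the zeros required by Condition 1, and

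$$-\log w_0(1)^2\le(\mathcal I_m+1/m)\gamma+O(\gamma^2)\le0.9975\,\gamma_1+O(\gamma_1^2).$$

For large $\kappa$ the right side is less than $\gamma_1$, so $c=\rho/w_0(1)<1$. Take $w=cw_0$.

Replacing $t$ by $ct$ multiplies $4t^2/(1+t^2)^2$ by at most some $1-\eta<1$, uniformly for $0<t\le1$. Lemma 3.4(a) and (A.5) therefore give Condition 1 for every $\|H\|\le2$, with $2m\log R=1.05\,\gamma_1$. ∎
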